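\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{them}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\subreg}{\operatorname{subreg}}

\begin{document}

\title{An Elementary Proof of the Primal Characterizations of Metric Subregularity for Convex Constraint Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Wei expressed the modulus of metric subregularity of a convex constraint system in Banach spaces by two formulas involving contingent cones and graphical derivatives. We give a short, self-contained proof of their theorem. It consists of one backtracking iteration and a cycle of three implications that keeps the constant fixed. It uses no approximate projection theorem, variational principle or separation theorem. The equivalence with the strong basic constraint qualification of Zheng and Ng is then recovered point by point.
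\end{abstract}

\section{Introduction}

Let $F:X\rightrightarrows Y$ be a set-valued mapping between Banach spaces and let $\bar y\in Y$. A basic question about the generalized equation
\begin{equation}\label{ge}
\bar y\in F(x)
\end{equation}
is whether a point with a small residual lies close to a solution. Metric subregularity of $F$ at a solution $\bar x$ is the linear form of this property: for some $\tau>0$,
\[
d(x,F^{-1}(\bar y))\le\tau\, d(\bar y,F(x))\quad\text{for all $x$ near $\bar x$}.
\]

In 2004, Dontchev and Rockafellar \cite{DR} studied this property together with calmness of $F^{-1}$. In 2007, Zheng and Ng \cite{ZN} considered \eqref{ge} with a convex graph and a convex constraint $x\in A$, and characterized metric subregularity by a dual condition, the strong basic constraint qualification (strong BCQ). In 2014, Wei, Yao and Zheng \cite{WYZ} gave primal characterizations of calmness for convex multifunctions. Huang and Wei \cite[Theorem 3.1]{HW} then obtained two exact primal formulas for the modulus of the constrained system. Their theorem is the subject of this paper.

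The difficulty is to pass from an estimate on contingent cones to an estimate of the distance to the solution set $S$, because $x$ may have no nearest point in $S$. The proof in \cite{HW} quotes an approximate projection theorem \cite[Lemma 2.1]{WYZ}: for $x\notin S$ and $\gamma\in(0,1)$, some $z\in S$ satisfies
\begin{equation}\label{ap}
\gamma\|x-z\|<d(x-z,T(S,z)),
\end{equation}
where $T(S,z)$ is the contingent cone. The later work of Wei, Th\'era and Yao on error bounds takes the same route, with a nonconvex version of \eqref{ap} \cite[Lemma 2.1 and Theorem 4.1]{WTY}. Approximate projections are customarily obtained from the Bishop--Phelps theorem or from Ekeland's variational principle \cite{E}.

We estimate $d(x,S)$ directly. Starting in $S$, we repeatedly move towards $x$ and return to $S$. If the desired estimate failed, the step sizes would be both summable and bounded away from zero. This argument needs only the triangle inequality and completeness, and it replaces both \eqref{ap} and the principle behind it. The rest of the proof is a cycle of three implications with a single constant, where \cite{HW} has four inequalities between moduli, each obtained by limits in the constants, and a separate case for an infinite modulus.

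Section 2 fixes the notation and contains the iteration. The theorem is proved in Section 3. Section 4, which is not needed for that proof, treats the strong BCQ, and Section 5 concludes.

\section{Preliminaries}

Throughout, $X$ and $Y$ are real Banach spaces, $B_X$ and $B_Y$ are their closed unit balls, and $B(x,\delta)$ is the open ball of radius $\delta$ about $x$. We use the conventions $\inf\emptyset=+\infty$ (so $d(x,\emptyset)=+\infty$), $\sup\emptyset=0$, $1/0=+\infty$ and $1/(+\infty)=0$.

The contingent cone of a closed convex set $\Omega$ at $z\in\Omega$ is the closed convex cone
\begin{equation}\label{cone}
T(\Omega,z)=\overline{\bigcup_{t>0}\frac{\Omega-z}{t}}.
\end{equation}
The elements of the union are called \emph{feasible directions}. By convexity, a feasible direction $w$ satisfies $z+tw\in\Omega$ for all sufficiently small $t>0$.

A mapping $F:X\rightrightarrows Y$ is closed and convex if its graph $\gph F:=\{(x,y):y\in F(x)\}$ is. The graphical derivatives of $F$ and $F^{-1}$ at a point $(x,y)\in\gph F$ are given by
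\[
v\in DF(x,y)(h)\iff h\in DF^{-1}(y,x)(v)\iff (h,v)\in T(\gph F,(x,y)).
\]

Completeness enters the proof of the main theorem only through the next lemma.

\begin{lem}\label{lemma}
Let $\Omega\subset X$ be closed and convex, and let $z_0\in\Omega$, $x\in X$ and $c\in[0,+\infty)$. Put $\Omega_0:=\{z\in\Omega:\|x-z\|\le\|x-z_0\|\}$. If
\[
d(x-z,T(\Omega,z))\le c\quad\text{for all } z\in\Omega_0,
\]
then $d(x,\Omega)\le c$.
\end{lem}

\begin{proof}
Suppose that $c<r<d(x,\Omega)$ for some $r$. Call $t\in\{1,\frac12,\frac13,\dots\}$ \emph{admissible} at $z$ if
\begin{equation}\label{adm}
d(z+t(x-z),\Omega)<tr.
\end{equation}
Every $z\in\Omega_0$ has an admissible $t$. Indeed, some feasible direction $w$ at $z$ satisfies $\|x-z-w\|<r$, and $z+tw\in\Omega$ for all small $t$.

Given $z_n\in\Omega_0$, let $t_n$ be the largest number admissible at $z_n$, and choose $z_{n+1}\in\Omega$ within distance $t_nr$ of $z_n+t_n(x-z_n)$. The triangle inequality gives
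\begin{align*}
\|x-z_{n+1}\|&\le(1-t_n)\|x-z_n\|+t_nr\le\|x-z_n\|-t_n\big(d(x,\Omega)-r\big),\\
\|z_{n+1}-z_n\|&\le t_n\big(\|x-z_0\|+r\big).
\end{align*}
By the first line, $z_{n+1}\in\Omega_0$, so the construction continues, and $\sum_n t_n<+\infty$ by telescoping. By the second line, $(z_n)$ is then a Cauchy sequence, so it converges to some $z\in\Omega_0$. Let $t$ be admissible at $z$. Since \eqref{adm} is strict and its left side is continuous in $z$, the same $t$ is admissible at $z_n$ for all large $n$. Hence $t_n\ge t$ for all large $n$, which contradicts $\sum_n t_n<+\infty$.
\end{proof}

\begin{rem}
The statement of Lemma \ref{lemma} is a variant of \eqref{ap} and is not claimed as new. The choice of $t_n$ is modelled on Armijo's backtracking rule \cite{A}. Taking nearly maximal steps and then testing a step at the limit point is also the idea of the ``long orbit or empty value'' principle of Ivanov and Zlateva; see \cite{IKZ}, and \cite{IZ} for their related work on metric regularity.
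\end{rem}

\section{Main results}

From now on, $F:X\rightrightarrows Y$ is closed and convex, $A\subset X$ is closed and convex, and $\bar y\in Y$. The convex constraint system
\begin{equation}\label{sys}
\bar y\in F(x)\quad\text{subject to}\quad x\in A
\end{equation}
has the closed convex solution set $S:=F^{-1}(\bar y)\cap A$. Following \cite{ZN}, it is called metrically subregular at $\bar x\in S$ if, for some $\tau,\delta>0$,
\begin{equation}\label{sub}
d(x,S)\le\tau\big(d(\bar y,F(x))+d(x,A)\big)\quad\forall x\in B(\bar x,\delta).
\end{equation}
At a point $z\in S$, the two primal conditions of \cite{HW} are the inequality
\begin{equation}\label{tan}
d(h,T(S,z))\le\tau\big(d(0,DF(z,\bar y)(h))+d(h,T(A,z))\big)\quad\forall h\in X
\end{equation}
and the inclusion
\begin{equation}\label{inc}
\begin{gathered}
DF^{-1}(\bar y,z)(\eta_1B_Y)\cap\big(T(A,z)+\eta_2B_X\big)\subset T(S,z)+B_X\\
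\text{for all }\eta_1,\eta_2\ge0\text{ with }\eta_1+\eta_2<\eta.
\end{gathered}
\end{equation}
The associated constants are
\begin{align*}
\subreg_AF(\bar x,\bar y)&:=\inf\{\tau>0:\text{\eqref{sub} holds for some }\delta>0\},\\
\tau_A(F,\bar x,\bar y)&:=\inf\{\tau>0:\text{\eqref{tan} holds for all $z\in S$ near $\bar x$}\},\\
\eta_A(F,\bar x,\bar y)&:=\sup\{\eta>0:\text{\eqref{inc} holds for all $z\in S$ near $\bar x$}\}.
\end{align*}
Formula \eqref{main} below is \cite[Theorem 3.1]{HW}.

\begin{them}\label{thm}
Let $\bar x\in S$. For each $\tau\in(0,+\infty)$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] \eqref{sub} holds for some $\delta>0$;
\item[\rm(ii)] \eqref{tan} holds for all $z\in S$ near $\bar x$;
\item[\rm(iii)] \eqref{inc} holds with $\eta=1/\tau$ for all $z\in S$ near $\bar x$.
\end{itemize}
Consequently,
\begin{equation}\label{main}
\frac1{\subreg_AF(\bar x,\bar y)}=\eta_A(F,\bar x,\bar y)=\frac1{\tau_A(F,\bar x,\bar y)}.
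\end{equation}
\end{them}

\begin{proof}
(i)$\Rightarrow$(ii). Let $z\in S\cap B(\bar x,\delta)$. Inequality \eqref{tan} says that
\[
d(h,T(S,z))\le\tau(\|v\|+\|h-w\|)
\]
whenever $(h,v)\in T(\gph F,(z,\bar y))$ and $w\in T(A,z)$. Both sides are continuous in $(h,v,w)$, so we may assume that $(h,v)$ and $w$ are feasible directions. For small $t>0$ we then have $\bar y+tv\in F(z+th)$, $z+tw\in A$ and $z+th\in B(\bar x,\delta)$. By \eqref{cone} and \eqref{sub},
\[
d(h,T(S,z))\le\frac{d(z+th,S)}{t}\le\tau(\|v\|+\|h-w\|).
\]

(ii)$\Rightarrow$(iii). If $h$ belongs to the left side of \eqref{inc}, then \eqref{tan} gives $d(h,T(S,z))\le\tau(\eta_1+\eta_2)<1$. Hence $h\in T(S,z)+B_X$.

(iii)$\Rightarrow$(i). Let \eqref{inc} hold with $\eta=1/\tau$ for all $z\in S\cap B(\bar x,2\delta)$, and let $x\in B(\bar x,\delta)$. It suffices to show that $d(x,S)\le c$ for every real $c>\tau(d(\bar y,F(x))+d(x,A))$. Given such a $c$, choose $y\in F(x)$ and $a\in A$ so that
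\[
\eta_1:=\frac{\|y-\bar y\|}{c}\quad\text{and}\quad\eta_2:=\frac{\|x-a\|}{c}\quad\text{satisfy}\quad\eta_1+\eta_2<\frac1\tau .
\]
Let $z\in S$ with $\|x-z\|\le\|x-\bar x\|$. Then $z\in B(\bar x,2\delta)$, and \eqref{cone} gives
\[
\Big(\frac{x-z}{c},\frac{y-\bar y}{c}\Big)\in T(\gph F,(z,\bar y)),\qquad
\frac{x-z}{c}\in T(A,z)+\frac{x-a}{c}.
\]
So $(x-z)/c\in T(S,z)+B_X$ by \eqref{inc}, and therefore $d(x-z,T(S,z))\le c$. Lemma \ref{lemma}, with $\Omega=S$ and $z_0=\bar x$, yields $d(x,S)\le c$.

Finally, let $E$ be the set of all $\tau>0$ for which (i)--(iii) hold. By definition,
\[
\subreg_AF(\bar x,\bar y)=\inf E=\tau_A(F,\bar x,\bar y),\qquad
\eta_A(F,\bar x,\bar y)=\sup_{\tau\in E}\frac1\tau .
\]
This gives \eqref{main}, including when $E=\emptyset$ or $\inf E=0$.
\end{proof}

\begin{rem}
The difference quotient in (i)$\Rightarrow$(ii), the step (ii)$\Rightarrow$(iii) and the rescaling in (iii)$\Rightarrow$(i) have counterparts in \cite{HW}. Reducing to feasible directions and fixing $c$ in advance removes the auxiliary sequences used there.
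\end{rem}

\begin{rem}
The proof does not use completeness of $Y$. Some appeal to completeness of $X$ is unavoidable, because incomplete normed spaces can contain proper closed convex sets without support points (see \cite{BT}). For an explicit example, let $X$ be the space of finitely supported sequences with the $\ell^2$ norm, and put
\[
q(x):=\sum_{n\ge1}(nx_n-1/n)^2,\qquad \Omega:=\{x\in X:q(x)\le q(0)\}.
\]
The function $q$ is finite, convex and lower semicontinuous, so $\Omega$ is closed and convex. At $z\in\Omega$, the directional derivative $\ell(h)=2\sum_n(n^2z_n-1)h_n$ of $q$ is an unbounded linear functional. Thus $\{h:\ell(h)<0\}$ is a dense set of feasible directions, and $T(\Omega,z)=X$.

Take $Y=\mathbb R$, $F(x)=[d(x,\Omega)^2,+\infty)$, $A=X$, $\bar x=0$ and $\bar y=0$. Then $S=\Omega$ and $\tau_A(F,0,0)=0$. However, \eqref{sub} reads $d(x,\Omega)\le\tau d(x,\Omega)^2$, and this fails at $x=(-t,0,0,\dots)\notin\Omega$ for all small $t>0$. Hence $\subreg_AF(0,0)=+\infty$.
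\end{rem}

\section{Equivalence with the strong BCQ}

Let $X^*$ and $Y^*$ be the dual spaces. For a closed convex set $\Omega$ and $z\in\Omega$, the normal cone $N(\Omega,z)$ consists of the continuous linear functionals that are nonpositive on $T(\Omega,z)$. The coderivative of $F$ is
\[
D^*F(z,\bar y)(y^*):=\{x^*\in X^*:(x^*,-y^*)\in N(\gph F,(z,\bar y))\}.
\]
System \eqref{sys} has the strong BCQ of \cite{ZN} at $z\in S$ with constant $\tau$ if
\begin{equation}\label{bcq}
N(S,z)\cap B_{X^*}\subset\tau\big(D^*F(z,\bar y)(B_{Y^*})+N(A,z)\cap B_{X^*}\big).
\end{equation}

We use the sum rule for convex subdifferentials \cite[Theorem 3.16]{P}: if $f_1,f_2$ are proper lower semicontinuous convex functions on a Banach space and $f_2$ is finite and continuous, then $\partial(f_1+f_2)=\partial f_1+\partial f_2$. It is applied to the same function as in the proof of \cite[Proposition 4.1]{HW}.

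\begin{pro}\label{prop}
For all $z\in S$ and $\tau\in(0,+\infty)$, conditions \eqref{tan} and \eqref{bcq} are equivalent.
\end{pro}

\begin{proof}
For a closed convex set $\Omega\subset X$ containing $z$, a functional $x^*$ minorizes $d(\cdot,T(\Omega,z))$ exactly when $\|x^*\|\le1$ and $x^*\le0$ on $T(\Omega,z)$, that is, when $x^*\in N(\Omega,z)\cap B_{X^*}$. Put
\[
p(h):=d(h,T(S,z)),\qquad g(h):=d(0,DF(z,\bar y)(h))+d(h,T(A,z)).
\]
Let $f_1$ be the indicator function of $T(\gph F,(z,\bar y))$ and let $f_2(h,v):=d(h,T(A,z))+\|v\|$. Since $g(h)=\inf_v(f_1+f_2)(h,v)$, we have $x^*\le g$ if and only if
\[
(x^*,0)\in\partial(f_1+f_2)(0,0)=N(\gph F,(z,\bar y))+\big(N(A,z)\cap B_{X^*}\big)\times B_{Y^*}.
\]
This means that $x^*\in D^*F(z,\bar y)(B_{Y^*})+N(A,z)\cap B_{X^*}$. Thus \eqref{bcq} says that every continuous linear minorant of $p$ minorizes $\tau g$. By the Hahn--Banach theorem, the continuous sublinear function $p$ is the supremum of these minorants. So \eqref{bcq} is equivalent to $p\le\tau g$, which is \eqref{tan}.
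\end{proof}

\begin{rem}
Theorem \ref{thm} and Proposition \ref{prop} give
\[
\frac1{\eta_A(F,\bar x,\bar y)}=\inf\{\tau>0:\text{\eqref{bcq} holds for all $z\in S$ near $\bar x$}\},
\]
which is \cite[Proposition 4.1]{HW}. They also recover the dual characterization of metric subregularity in \cite{ZN}.
\end{rem}

\section{Conclusions}

The primal formulas of Huang and Wei follow, in arbitrary Banach spaces, from the density of feasible directions in the contingent cone and one backtracking iteration. The proof also shows that metric subregularity, the tangential inequality, the tangential inclusion (with $\eta=1/\tau$) and the strong BCQ hold near $\bar x$ for exactly the same constants $\tau$. In particular, the optimal constant is attained in one of them if and only if it is attained in all.

\end{document}
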